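# A short proof of the bias and variance bounds for difference quotient estimators in varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The derivative of a coefficient function in a varying coefficient model can be estimated by averaging symmetric difference quotients of a two-step fit. For a uniform index variable, Huo, Wang and Zhou stated upper bounds on the conditional bias and variance of this estimator. We give a short proof under weaker forms of their assumptions, using Bernstein's inequality, a pointwise bound on the smoothing weights, and the triangle inequality. Their constants are recovered at indices away from the boundary. They are recovered at all indices when there are at least two covariates and the kernel satisfies a moment inequality, as the Epanechnikov kernel does. If the coefficient function is linear, the bias bound needs an additive remainder. Three examples show that the original statement is false without such qualifications.

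**Keywords:** varying coefficient model; derivative estimation; two-step estimator; difference quotients; conditional bias and variance

**Mathematics Subject Classification:** 62G05, 62G08, 62G20

## 1. Introduction

Varying coefficient models [1] allow the coefficients of a linear regression to depend on an index variable. When the coefficients differ in smoothness, a single bandwidth cannot suit them all. Fan and Zhang [2] therefore proposed a two-step estimator, in which an undersmoothed pilot fit is followed by a second fit for the coefficient of interest.

Difference quotients have long been used to estimate derivatives in nonparametric regression; see Müller et al. [3] and Charnigo et al. [4]. Liu and De Brabanter [5] analyzed weighted symmetric quotients under a uniform random design. Huo, Wang and Zhou [6] applied these quotients to the two-step estimator, and their main result, [6, Theorem 1], bounds the conditional bias and variance. Their proof, the only one we know of, expands the covariance of two fitted values into multiple sums of Kronecker products. It also invokes two uniform convergence theorems [7, 8].

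In this paper, we prove the bounds without computing any covariance between fitted values. There are three simplifications.

1. Both steps are evaluated only at sample points. A union bound therefore replaces the uniform convergence theorems, and the kernel need not be continuous.
2. The weights of the two-step estimator satisfy the same type of pointwise bound as those of a single local linear fit. The pilot step thus does not change the order of the variance.
3. The triangle inequality transfers the bias and the standard deviation of the fit to the difference quotients, and it gives exactly the constants of [6].

Several ingredients are not new. Analyzing a local polynomial fit through bounds on its weights is a standard method [9, Section 1.6], as is truncation followed by an exponential inequality. The quotient weights and the first term of the bias bound come from [5], and our splitting of the bias follows [6]. Pointwise expansions of the two-step estimator appear in [2], and the boundary constant of a local linear fit appears in [10]. We use no result of these works without proof.

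Read literally, [6, Theorem 1] needs correction. Its bias bound fails when the target coefficient is linear. Near the endpoints, which the moment formulas in [6] do not cover, its bias bound fails for some kernels. So does its variance bound when there is only one covariate. Theorem 1 below is the statement of [6] with these cases qualified.

Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix, where Sections A1 and A2 contain the whole proof of Theorem 1.

## 2. First order derivative estimation

### 2.1. Estimation approach

Let $(U_l,X_l,Y_l)$, $l=1,\dots,n$, be independent copies of $(U,X,Y)$, where $U$ is uniform on $[0,1]$, $X\in\mathbb R^p$, and

$$Y=X^Ta(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad \operatorname{Var}(\varepsilon\mid U,X)=\sigma^2 .$$

Here $a=(a_1,\dots,a_p)^T$. Write $\mathcal D=(U_l,X_l)_{l\le n}$. Let $\Omega(u)=E(XX^T\mid U=u)$ have entries $r_{dq}(u)$, and let $\Omega(u)^{-1}$ have entries $r^{dq}(u)$.

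The pilot estimator $\tilde a(u)$ is the value of $\alpha_0\in\mathbb R^p$ at the minimum of

$$\sum_l\{Y_l-X_l^T\alpha_0-(U_l-u)X_l^T\alpha_1\}^2K\{(U_l-u)/h_1\}.$$

The two-step estimator $\hat a_p(u)$ is obtained in the same way, with bandwidth $h_2$, the single covariate $X_{lp}$, and responses $Y_l-\sum_{q<p}X_{lq}\tilde a_q(U_l)$.

Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics. For $k+1\le i\le n-k$, put $D_j=U_{(i+j)}-U_{(i-j)}$. The estimator of $a_p'(U_{(i)})$ studied in [6] is

$$T_i=\sum_{j=1}^k\omega_j\,\frac{\hat a_p(U_{(i+j)})-\hat a_p(U_{(i-j)})}{D_j},\qquad \omega_j=\frac{D_j^2}{\sum_{c=1}^kD_c^2}.\tag{2.1}$$

We use the following conditions.

- **(C1)** $E|X|^{2s}<\infty$ for some $s>2$.
- **(C2)** $h_2\to0$, $h_1/h_2\to0$, $k\to\infty$, and $nh_1\ge n^{2/s}$ for large $n$.
- **(C3)** $K$ is a bounded symmetric density vanishing outside $[-L,L]$.
- **(C4)** $\Omega$ is continuous and positive definite on $[0,1]$.
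- **(C5)** If $p\ge2$, then $r_{dp}\not\equiv0$ for some $d<p$.
- **(C6)** Each $a_q$ is twice continuously differentiable on $[0,1]$.

These follow from the hypotheses of [6, Theorem 1]. Conditions (C1), (C3) and (C6) are (A1), (A4) and (A6) there. The last part of (C2) follows from (A3), which requires $nh_1^\gamma/|\log h_1|\to\infty$ for $\gamma>s/(s-2)$; one such $\gamma$ suffices.

Assumption (A5) requires each $r_{dq}$ to have a bounded, nonzero second derivative, which gives continuity and (C5). Invertibility of $\Omega$ is presupposed by the constants in that theorem. We need neither (A2) nor the condition $k^2/(n^2h_2)\to0$.

### 2.2. Asymptotic properties of the estimator

As in [6], let $M=\sup K$, $\mu_2=\int z^2K(z)\,dz$, and

$$r_{pp}^-=\inf_u r_{pp}(u),\qquad r_{dp}^+=\sup_u|r_{dp}(u)|,\qquad r_{dp}^*=\sup_u|r^{dp}(u)|.$$

Write $\|a_p''\|=\sup_u|a_p''(u)|$. To treat the boundary, define for $c\ge0$

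$$\mu_{m,c}=\int_{-c}^\infty z^mK(z)\,dz,\qquad \beta(c)=\frac{\mu_{2,c}^2-\mu_{1,c}\mu_{3,c}}{\mu_{0,c}\mu_{2,c}-\mu_{1,c}^2},\qquad \bar\mu_2=\sup_{c\ge0}|\beta(c)|.$$

The function $\beta$ is continuous and equals $\mu_2$ for $c\ge L$.

We say that $i=i_n$ is *away from the boundary* if $[U_{(i-k)},U_{(i+k)}]\subset[Lh_2,1-Lh_2]$ with probability tending to one. This holds, for instance, if $k/n\to0$ and $i/n$ stays in a compact subset of $(0,1)$.

**Theorem 1.** *Assume (C1)–(C6), and let $k+1\le i\le n-k$. Put $\mu=\mu_2$ if $i$ is away from the boundary, and $\mu=\bar\mu_2$ otherwise. Then*

$$\big|\operatorname{Bias}[T_i\mid\mathcal D]\big|\le\big(\|a_p''\|+o_p(1)\big)\left\{\frac{3k(k+1)}{4(n+1)(2k+1)}+h_2^2\mu\,\frac{3(n+1)}{2(2k+1)}\right\}.\tag{2.2}$$

*If $p\ge2$, or if $i$ is away from the boundary, then*

$$\operatorname{Var}[T_i\mid\mathcal D]\le\frac{9(n+1)^2M\sigma^2}{(2k+1)^2\,n\,r_{pp}^-}\left\{\frac1{h_2}+\frac1{h_1}\sum_{d=1}^{p-1}r_{dp}^+r_{dp}^*\right\}(1+o_p(1)).\tag{2.3}$$

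Inequality (2.3) is (2.8) of [6]. When $\mu=\mu_2$ and $a_p$ is not linear, (2.2) is (2.7) of [6], because then $\|a_p''\|+o_p(1)=\|a_p''\|(1+o_p(1))$. For the usual kernels, the boundary does not change the constant.

**Proposition 1.** *Assume (C3), and let $\nu_m=\int|z|^mK(z)\,dz$. Then $\bar\mu_2=\mu_2$ if and only if*

$$\nu_1\nu_3+\nu_1^2\nu_2\le2\nu_2^2.\tag{2.4}$$

*This holds for the Epanechnikov, uniform, triangular and biweight kernels.*

**Corollary 1.** *Assume (C1)–(C6) and (2.4). If $p\ge2$ and $a_p$ is not linear, then both bounds of [6, Theorem 1] hold as printed, for every sequence of indices $k+1\le i\le n-k$.*

**Remark 1.** In [6], assumption (A5) is stated near an unspecified point $u_0$, and we have read it as holding at every point. The local reading is also covered. If $U_{(i)}\to u_0$ in probability and $k/n\to0$, the proof uses only sample points near $u_0$, so (C4) and (C5) are needed only on a neighborhood of $u_0$.

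A few more lines remove (C5) at interior indices and improve the order of (2.3). This refinement is not used in the proof of Theorem 1.

**Proposition 2.** *Assume (C1)–(C4). If $[U_{(i-k)},U_{(i+k)}]\subset[2Lh_2,1-2Lh_2]$ with probability tending to one, then (2.3) holds with $h_1$ replaced by $h_2$.*

## 3. Counterexamples to the unqualified statement

Let $p\le2$, $\sigma^2>0$ and $X=e^UZ$. Here $Z$ is independent of $U$ and is centered normal with unit variances, with correlation $1/2$ if $p=2$. Take $h_2=h=1/\log n$, $h_1=h^2$ and $k=\lfloor nh\rfloor$. With the kernels and coefficients below, every hypothesis of [6, Theorem 1] holds. Write $T_i=\sum_m\psi_mY_m$, where the $\psi_m$ depend only on $\mathcal D$.

### 3.1. A linear coefficient function

Let $p=2$, with any kernel satisfying (C3). Both steps reproduce linear functions, so $E(T_i\mid\mathcal D)=1$ when $a_1=0$ and $a_2(u)=u$. Hence not all $\psi_m$ vanish.

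Now take $a_1(u)=e^{\theta u}$ and $a_2=0$. The bias is $\sum_m\psi_mX_{m1}e^{\theta U_m}$. Almost surely, this is a nonzero entire function of $\theta$, so it has at most countably many zeros. By Fubini's theorem, for almost every $\theta$ the bias is almost surely nonzero whenever the estimator is defined. The bias bound of [6], however, equals zero.

### 3.2. The bias near the boundary

Take $i=k+1$ and $a_p(u)=u^2$, with any other coefficient zero. By (A.7) below, $U_{(i\pm j)}=h\{1\pm j/k+o_p(1)\}$ uniformly in $j\le k$. The difference quotients of $u^2$ therefore equal $2U_{(i)}+o_p(h)$, and Lemma 2 gives

$$\operatorname{Bias}[T_i\mid\mathcal D]=h\{J+o_p(1)\},\qquad J=\frac32\int_0^1t\{\beta(1+t)-\beta(1-t)\}\,dt.\tag{3.1}$$

The bound of [6] is $h\{3/4+3\mu_2/2+o_p(1)\}$.

Let $K$ be the mixture of the uniform densities on $[-1,1]$ and $[-L,L]$ with weights $1-L^{-2}$ and $L^{-2}$. Then $\mu_2<2/3$. As $L\to\infty$, uniformly in $c\in[0,2]$ and with $c'=\min(c,1)$,

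$$\mu_{0,c}\to\frac{1+c'}2,\qquad \mu_{1,c}\to\frac{1-c'^2}4,\qquad \mu_{2,c}\to\frac{2+c'^3}6,\qquad \frac{\mu_{3,c}}L\to\frac18 .$$

Thus $\beta(c)/L$ converges uniformly to a function that is negative for $c<1$ and zero for $c\ge1$. Hence $J\to\infty$, and the bound of [6] fails for any sufficiently large fixed $L$.

### 3.3. The variance near the boundary when $p=1$

Take $p=1$, $i=k+1$ and $K(z)=\frac12\mathbf 1\{10\le|z|\le11\}$. Then $\beta$ is constant on $[0,10]$, so $J=0$ in (3.1). Since $T_i$ is exact for linear functions,

$$\sum_m\psi_mX_m(U_m-11h)^2=2(U_{(i)}-11h)+o_p(h)=-20h+o_p(h).$$

With probability tending to one, $\psi_m=0$ unless $10h\le U_m\le14h$. On this range, $(U_m-11h)^4\le81h^4$ and $\sum X_m^2=4nh(1+o_p(1))$. The Cauchy–Schwarz inequality gives

$$\operatorname{Var}[T_i\mid\mathcal D]=\sigma^2\sum_m\psi_m^2\ge\frac{100\,\sigma^2}{81\,nh^3}(1+o_p(1)).$$

This exceeds the right side of (2.3), which is $\frac98\sigma^2(nh^3)^{-1}(1+o_p(1))$.

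## 4. Conclusions

The bounds of [6, Theorem 1], qualified as in Theorem 1, follow from a law of large numbers at the sample points, a bound on the weights, and the triangle inequality. The proof also shows that the variance is $O_p\{n/(k^2h_2)\}$ at every index, which is smaller than the order $n/(k^2h_1)$ given in [6].

Section 3 shows that the qualifications cannot be omitted in general. We have not determined exactly which kernels retain the printed constants at the boundary when (2.4) fails or when $p=1$.

## Appendix: Proofs

Throughout, $u$ and $v$ range over the sample points $U_1,\dots,U_n$. Every $o_p(1)$ term is uniform in $u$, $v$ and the summation indices. The letter $C$ denotes a constant, and bounds on random quantities that involve $C$ hold on one event whose probability tends to one. We take $n$ so large that $h_1\le h_2\le1/(2L)$, and put $I(u,h)=\{z:u+hz\in[0,1]\}$.

We use Bernstein's inequality in the following form. If $\zeta_l$ are independent and centered, with $|\zeta_l|\le B$ and $\sum E\zeta_l^2\le V$, then
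$$P\Big(\Big|\sum\zeta_l\Big|>x\Big)\le2\exp\{-x^2/(2V+2Bx/3)\}.$$

### A1. Two lemmas

**Lemma 1.** *Let $h\in\{h_1,h_2\}$, and let $g(z)=g_n(z;u,v)$ be a Borel function with $|g(z)|\le C\mathbf 1\{|z|\le2L\}$. Then*

$$\frac1{nh}\sum_lg\Big(\frac{U_l-u}h\Big)X_lX_l^T=\Omega(u)\int_{I(u,h)}g(z)\,dz+o_p(1).$$

*Proof.* Let $\xi_l$ be a fixed entry of $X_lX_l^T$, and let $\tau=n^{1/s}$, so that $nh\ge\tau^2$. By (C1), $nP(|\xi_1|>\tau)\to0$. We may therefore replace each $\xi_l$ by $\xi_l\mathbf 1\{|\xi_l|\le\tau\}$.

Condition on $(u,v)=(U_t,U_m)$. The terms $l\in\{t,m\}$ contribute $O(\tau/(nh))=o(1)$. The remaining summands are i.i.d. and bounded by $C\tau$. Their second moments are at most $C\tau h$, because $E(|\xi_1|\mid U_1)\le\operatorname{tr}\Omega(U_1)\le C$. By Bernstein's inequality, their normalized sum deviates from its mean by more than $\eta$ with probability at most
$$2\exp(-c_\eta nh/\tau)\le2\exp(-c_\eta n^{1/s}),$$
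for some $c_\eta>0$. The sum of these probabilities over all $n^2$ pairs $(t,m)$ tends to zero.

Truncation changes the normalized mean by at most $Ch^{-1}\tau^{1-s}E|\xi_1|^s=O(\tau/(nh))$. The untruncated mean is the corresponding entry of $(1+O(1/n))\int_{I(u,h)}g(z)\Omega(u+hz)\,dz$. Uniform continuity of $\Omega$ completes the proof. ∎

Each of the two steps is a local linear fit with covariates $V_l$ and bandwidth $h$, where $(V_l,h)$ is $(X_l,h_1)$ or $(X_{lp},h_2)$. Put $z_l=(U_l-u)/h$. The fit gives the $l$th response the weight

$$W_l(u)=\frac{K(z_l)}{nh}\,(I,0)\,S^{-1}\binom{V_l}{z_lV_l},\qquad S=\frac1{nh}\sum_lK(z_l)\begin{pmatrix}1&z_l\\ z_l&z_l^2\end{pmatrix}\otimes V_lV_l^T .$$

Directly from this formula,

$$\sum_lW_l(u)V_l^T=I,\qquad \sum_lz_lW_l(u)V_l^T=0.\tag{A.1}$$

By Lemma 1, $S=N\otimes E(VV^T\mid U=u)+o_p(1)$, where $N=\int_{I(u,h)}K(z)(1,z)^T(1,z)\,dz$. The interval $I(u,h)$ contains $[0,L]$ or $[-L,0]$, so $N^{-1}$ is uniformly bounded. Hence $S$ is invertible with probability tending to one, and

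$$W_l(u)=\frac{K(z_l)}{nh}\Big\{\kappa(z_l)\,E(VV^T\mid U=u)^{-1}+o_p(1)\Big\}V_l,\qquad \kappa(z)=(1,0)N^{-1}(1,z)^T.\tag{A.2}$$

Note that $\kappa\equiv1$ if $Lh\le u\le1-Lh$. From (A.2) and Lemma 1, respectively,

$$|W_l(u)|\le\frac{C|X_l|}{nh}\mathbf 1\{|U_l-u|\le Lh\},\qquad \sum_{l:\,|U_l-u|\le2Lh}|X_l|^2\le Cnh.\tag{A.3}$$

In particular, $\sum_l|W_l(u)||X_l|\le C$. From now on, $A_l(u)$ and $w_l(u)$ denote the weights of the first and second steps, and $z_l=(U_l-u)/h_2$.

**Lemma 2.** *Let $b(u)=E\{\hat a_p(u)\mid\mathcal D\}-a_p(u)$ and $c(u)=\min(u,1-u)/h_2$. Then*

$$b(u)=\tfrac12h_2^2\{a_p''(u)\beta(c(u))+o_p(1)\},\qquad \operatorname{Var}[\hat a_p(u)\mid\mathcal D]\le\frac{C}{nh_2}.$$

*Proof.* By (A.1), (A.3) and Taylor's formula, the pilot estimator has conditional bias at most $Ch_1^2$ at every sample point. Its contribution to $b(u)$ is thus at most $Ch_1^2\sum_l|w_l(u)||X_l|=o_p(h_2^2)$. Applying (A.1), (A.3) and Taylor's formula to the second step, with $a_p''$ uniformly continuous, gives

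$$b(u)=\tfrac12h_2^2\Big\{a_p''(u)\sum_lw_l(u)X_{lp}z_l^2+o_p(1)\Big\}.$$

By (A.2) and Lemma 1, the sum equals $\int_{I(u,h_2)}K(z)\kappa(z)z^2\,dz+o_p(1)$. This integral is $\beta(c(u))$, by the symmetry of $K$ when $u>1/2$.

For the variance, let $P=\operatorname{diag}(1,\dots,1,0)$. Then $\hat a_p(u)=\sum_mH_m(u)Y_m$, where

$$H_m(u)=w_m(u)-\sum_lw_l(u)X_l^TPA_m(U_l).\tag{A.4}$$

By (A.3), $H_m(u)=0$ unless $|U_m-u|\le2Lh_2$, and

$$|H_m(u)|\le\frac{C|X_m|}{nh_2}\Big\{1+\frac1{nh_1}\sum_{l:\,|U_l-U_m|\le Lh_1}|X_l|^2\Big\}\le\frac{C|X_m|}{nh_2}.$$

Using (A.3) once more, the variance $\sigma^2\sum_mH_m(u)^2$ is at most $C/(nh_2)$. ∎

### A2. Proof of Theorem 1

Put $x_j=U_{(i+j)}-U_{(i)}$ and $y_j=U_{(i)}-U_{(i-j)}$, so that $D_j=x_j+y_j$. Define

$$\Lambda=\sum_j\frac{\omega_j}{D_j}=\frac{\sum_jD_j}{\sum_jD_j^2},\qquad \Gamma=\sum_j\omega_j\frac{x_j^2+y_j^2}{2D_j}=\frac{\sum_jD_j(x_j^2+y_j^2)}{2\sum_jD_j^2}.$$

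By Taylor's formula, the $j$th difference quotient of $a_p$ differs from $a_p'(U_{(i)})$ by at most $\|a_p''\|(x_j^2+y_j^2)/(2D_j)$. Moreover, $T_i$ is a linear combination of fitted values whose coefficients have absolute sum $2\Lambda$. The triangle inequality, for absolute values and for conditional standard deviations, gives

$$\big|\operatorname{Bias}[T_i\mid\mathcal D]\big|\le\|a_p''\|\,\Gamma+2\Lambda\max_u|b(u)|,\tag{A.5}$$

$$\operatorname{Var}[T_i\mid\mathcal D]\le4\Lambda^2\max_u\operatorname{Var}[\hat a_p(u)\mid\mathcal D],\tag{A.6}$$

where the maxima are over $u\in\{U_{(i-k)},\dots,U_{(i+k)}\}$.

The $n+1$ uniform spacings are distributed as i.i.d. standard exponential variables divided by their sum [11]. The joint law of $(x_j,y_j)_{j\le k}$ therefore does not depend on $i$, and the strong law of large numbers gives

$$\max_{j\le k}\big(|x_j-j/n|+|y_j-j/n|\big)=o_p(k/n).\tag{A.7}$$

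Consequently $\sum D_j$, $\sum D_j^2$ and $\sum D_j(x_j^2+y_j^2)$ equal $k^2/n$, $4k^3/(3n^2)$ and $k^4/n^3$, up to factors $1+o_p(1)$. Since $k\to\infty$,

$$\Lambda=\frac{3(n+1)}{2(2k+1)}(1+o_p(1)),\qquad \Gamma=\frac{3k(k+1)}{4(n+1)(2k+1)}(1+o_p(1)).\tag{A.8}$$

*Bias.* Lemma 2 gives $\max_u|b(u)|\le\frac12h_2^2\mu\{\|a_p''\|+o_p(1)\}$. Together with (A.5) and (A.8), this proves (2.2).

*Variance.* Put $R=\sum_{d<p}r_{dp}^+r_{dp}^*$. By (A.6) and (A.8), it remains to show that

$$\max_u\operatorname{Var}[\hat a_p(u)\mid\mathcal D]\le\frac{M\sigma^2}{nr_{pp}^-}\Big(\frac1{h_2}+\frac R{h_1}\Big)(1+o_p(1)).\tag{A.9}$$

Suppose that $p\ge2$. The $(p,p)$ entry of $\Omega\Omega^{-1}=I$ gives

$$r_{pp}(u)r^{pp}(u)-1=-\sum_{d<p}r_{dp}(u)r^{dp}(u)\le R.\tag{A.10}$$

Let $e_p$ be the last coordinate vector. By the Cauchy–Schwarz inequality for $\Omega^{1/2}e_p$ and $\Omega^{-1/2}e_p$, the left side is positive unless $\Omega(u)e_p$ is a multiple of $e_p$. Hence (C5) implies $R>0$. Lemma 2 bounds the left side of (A.9) by $C/(nh_2)$, which is $o(R/(nh_1))$. This proves (A.9).

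Suppose that $p=1$ and $i$ is away from the boundary. Then $H_m=w_m$ and $\kappa\equiv1$, so (A.2) and Lemma 1 give

$$\operatorname{Var}[\hat a_1(u)\mid\mathcal D]=\frac{\sigma^2}{nh_2}\Big\{\frac{\int K^2}{r_{11}(u)}+o_p(1)\Big\}.$$

Since $\int K^2\le M$, (A.9) follows. ∎

### A3. Proof of Proposition 1

Let $\pi_c(z)=z^2-\alpha(c)z-\beta(c)$ be the monic quadratic orthogonal to $1$ and $z$ under the weight $K\mathbf 1_{(-c,\infty)}$. Solving the two orthogonality equations confirms that its constant term is $-\beta(c)$. Orthogonality forces $\pi_c$ to change sign twice in $(-c,\infty)$, so $\pi_c(-c)>0$.

The moments $\mu_{m,c}$ are Lipschitz in $c$, and hence so are $\alpha$ and $\beta$. Differentiating the orthogonality equations gives, for almost every $c$,

$$\beta'(c)=K(c)\,\pi_c(-c)\,\frac{\mu_{2,c}+c\mu_{1,c}}{\mu_{0,c}\mu_{2,c}-\mu_{1,c}^2}\ge0,$$

because $\mu_{1,c}=\int_c^\infty zK(z)\,dz\ge0$. Thus $\beta$ is nondecreasing, from $\beta(0)=(\nu_2^2-\nu_1\nu_3)/(\nu_2-\nu_1^2)$ to $\beta(L)=\nu_2$. It follows that $\bar\mu_2=\mu_2$ exactly when $\beta(0)\ge-\nu_2$, which is (2.4).

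For the four kernels listed, $(\nu_1,\nu_2,\nu_3)$ equals $(\frac38,\frac15,\frac18)$, $(\frac12,\frac13,\frac14)$, $(\frac13,\frac16,\frac1{10})$ and $(\frac5{16},\frac17,\frac5{64})$, respectively. Each triple satisfies (2.4). ∎

Corollary 1 follows at once from Theorem 1 and Proposition 1.

### A4. Proof of Proposition 2

Let $u\in[2Lh_2,1-2Lh_2]$, and write $\Omega=\Omega(u)$ and $r=r_{pp}(u)$. Every fit occurring in a nonzero term of (A.4) has $\kappa\equiv1$ and is centered within $Lh_2$ of $u$. By (A.2), (A.3) and the continuity of $\Omega$, for $|z_m|\le2L$,

$$\sum_lw_l(u)X_l^TPA_m(U_l)=\frac1{nh_2}\{r^{-1}e_p^TG_mP\Omega^{-1}+o_p(1)\}X_m,$$

where

$$G_m=\frac1{nh_1}\sum_lK\Big(\frac{U_l-U_m}{h_1}\Big)K(z_l)X_lX_l^T .$$

Lemma 1, centered at $U_m$, gives $G_m=\bar K(z_m)\Omega+o_p(1)$, where $\bar K(z)=\int K(x)K(z+xh_1/h_2)\,dx$. The function $\bar K$ is a density, is bounded by $M$, and vanishes outside $[-2L,2L]$.

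Put $\lambda=\Omega^{-1}e_p-e_p/r$. Since $P=I-e_pe_p^T$, we have $r^{-1}e_p^T\Omega P\Omega^{-1}=-\lambda^T$. Therefore

$$H_m(u)=\frac{\mathbf 1\{|z_m|\le2L\}}{nh_2}\{K(z_m)e_p/r+\bar K(z_m)\lambda+o_p(1)\}^TX_m .$$

Now $e_p^T\Omega\lambda=0$ and $\lambda^T\Omega\lambda=r^{pp}(u)-1/r\ge0$. Another application of Lemma 1 yields

$$nh_2\sum_mH_m(u)^2=\frac1r\int K^2+\Big(r^{pp}(u)-\frac1r\Big)\int\bar K^2+o_p(1)\le Mr^{pp}(u)+o_p(1).$$

The identity in (A.10) gives $r^{pp}(u)\le(1+R)/r_{pp}^-$. Hence (A.9) holds with $h_2$ in place of $h_1$, and (A.6) and (A.8) complete the proof. ∎

## References

1. T. J. Hastie, R. J. Tibshirani, Varying-coefficient models, *J. Roy. Statist. Soc. Ser. B*, **55** (1993), 757–796.
2. J. Fan, W. Zhang, Statistical estimation in varying coefficient models, *Ann. Statist.*, **27** (1999), 1491–1518.
3. H. G. Müller, U. Stadtmüller, T. Schmitt, Bandwidth choice and confidence intervals for derivatives of noisy data, *Biometrika*, **74** (1987), 743–749.
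4. R. Charnigo, B. Hall, C. Srinivasan, A generalized $C_p$ criterion for derivative estimation, *Technometrics*, **53** (2011), 238–253.
5. Y. Liu, K. De Brabanter, Smoothed nonparametric derivative estimation using weighted difference quotients, *J. Mach. Learn. Res.*, **21** (2020), no. 65, 1–45.
6. J. Huo, M. Wang, X. Zhou, Nonparametric estimation of coefficient function derivatives in varying coefficient models, AIMS Press, 2025.
7. Y. P. Mack, B. W. Silverman, Weak and strong uniform consistency of kernel regression estimates, *Z. Wahrsch. Verw. Gebiete*, **61** (1982), 405–415.
8. K. F. Cheng, R. L. Taylor, On the uniform complete convergence of estimates for multivariate density functions and regression curves, *Ann. Inst. Statist. Math.*, **32** (1980), 187–199.
9. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
10. J. Fan, I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman & Hall, London, 1996.
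11. H. A. David, H. N. Nagaraja, *Order Statistics*, 3rd ed., Wiley, Hoboken, 2003.
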